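# THE LIMIT POINTS OF A SECOND ORDER AUGMENTED LAGRANGIAN METHOD FOR PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS UNDER A CONSTANT RANK CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Secchin, and Silva studied a second order augmented Lagrangian method for mathematical programs with complementarity constraints (MPCCs). They proved that its feasible accumulation points are M-stationary when the active gradients are linearly independent (MPCC-LICQ). We determine what the same method does when independence is replaced by a constant rank condition that all affine constraints satisfy. Consider a feasible point that satisfies this condition and is interior to the box used by the method. We show that it is an accumulation point of some run, for some objective with a prescribed gradient, if and only if a quadratic program built from first derivatives has a second order stationary point. This gives necessary and sufficient conditions for M-, B-, and strong stationarity at such points. In particular, MPCC-LICQ can be replaced by the rank condition together with a condition strictly weaker than Guignard's. Examples show that neither hypothesis can be dropped, and that MPCC-MFCQ and MPCC-RCPLD do not suffice.

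**Key words.** complementarity constraints, augmented Lagrangian, second order methods, M-stationarity, constant rank

**AMS subject classifications.** 90C30, 90C33, 65K05

## 1. Introduction

We consider the problem

$$
\text{(MPCC)}\qquad
\begin{aligned}
\min\ & f(x)\\
\text{s.t. }\ & H(x)=0,\quad G(x)\le 0,\quad x\in\Omega,\\
& g(x)\ge0,\quad h(x)\ge0,\quad \varphi(x):=g(x)^Th(x)\le0,
\end{aligned}
$$

where all functions are $C^2$ and $\Omega\subset\mathbb R^n$ is a compact box with nonempty interior.

Problems of this form model bilevel programs and equilibrium conditions [18]. They violate the Mangasarian–Fromovitz constraint qualification (MFCQ) at every feasible point, and their minimizers need not be KKT points. Algorithms are therefore compared through a hierarchy of conditions, among them Clarke, Mordukhovich, Bouligand, and strong stationarity (C-, M-, B-, and S-stationarity) [21, 24].

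Scholtes [22] discovered that second order information excludes C-stationary points that are not M-stationary. His idea was carried over to penalty methods [6, 14] and to partially augmented Lagrangians [17]. These results assume MPCC-LICQ.

More recent advances change the algorithm. M-stationarity holds under weak constraint qualifications if complementarity is kept in the subproblems [11, 16] (see also [2]), or if it is smoothed in a special way [23]. B-stationarity is reached under MPCC-LICQ by swapping active variables [7], and under MPCC-MFCQ by solving combinatorial subproblems [19].

Our subject is the general purpose method ALGENCAN-SECOND [1], which treats $\varphi\le 0$ like any other constraint. Improving on [15], Andreani, Secchin, and Silva [5, Theorem 3.2] proved two statements about its feasible accumulation points. They are S-stationary under MPCC-RCPLD if the multiplier of $\varphi\le0$ is bounded. They are M-stationary under MPCC-LICQ if a certain tolerance is $O(1/\sqrt{\rho_k})$, where $\rho_k$ is the penalty parameter. To our knowledge, no weaker assumption is known for the second statement. The obvious candidates fail. Consider

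$$
\min\ x_3-x_1-x_2\quad\text{s.t.}\quad x_3\ge\psi(x),\ \ x_3\ge-\psi(x),\ \ x_1,x_2\ge0,\ \ x_1x_2\le0, \tag{1}
$$

with $\psi=(x_1-x_2)/2$. The constraints satisfy MPCC-MFCQ and MPCC-RCPLD at the origin, which is not M-stationary. Yet strict local minimizers of the subproblems converge to it (section 4).

We replace MPCC-LICQ by a constant rank condition on the faces of the linearized cone, called MPCC-CRF, which holds in particular whenever $H,G,g,h$ are affine. At a feasible point in the interior of $\Omega$ that satisfies it, we obtain the following.

- We find exactly the objective gradients for which the method can accumulate at the point (Theorems 3.4 and 3.5).
- We deduce necessary and sufficient conditions for M-, B-, and S-stationarity to be guaranteed (Theorem 3.6).
- A relaxation of Guignard's condition is necessary and sufficient for a sharpened form of M-stationarity. It holds under MPCC-LICQ, for bilevel programs with linear lower level and affine constraints, and for monotone linear complementarity constraints, whose minimizers may fail to be KKT points.

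The link between the tolerance and $\rho_k$ turns out to be unnecessary. The convergence statements extend to active bounds under a condition that MPCC-LICQ implies (subsection 3.1), so they contain the second statement of [5, Theorem 3.2]. The first statement is not addressed here.

Section 2 describes the method and the concepts involved. Section 3 contains the results, section 4 gives examples, and section 5 concludes.

**Notation.** Norms are Euclidean and $t_+=\max\{t,0\}$. The projection onto $\Omega$ is $\Pi_\Omega$, and $\lambda_0$ denotes the smallest eigenvalue. The matrix $\nabla c_J$ has columns $\nabla c_j$, $j\in J$. For positive quantities, $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

## 2. Basic concepts

### 2.1. The augmented Lagrangian method

Write the constraints as $c_j=0$ for $j\in\mathcal E$ (the components of $-H$), $c_j\ge0$ for $j\in\mathcal I$ (the components of $-G$, $g$, $h$), and $c_0:=-\varphi\ge0$. Let $\mathcal C\subset\mathcal I$ index the components of $g$ and $h$. For $j\in\mathcal C$, let $j'$ index the other member of the same complementary pair. Then

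$$\nabla\varphi=\sum_{j\in\mathcal C}c_{j'}\nabla c_j .$$

Put $[t]_j=t$ for $j\in\mathcal E$ and $[t]_j=t_+$ otherwise. Given $\rho>0$ and estimates $\bar\mu$, define

$$
\mu_j=[\bar\mu_j-\rho c_j(x)]_j,\qquad L_\rho(x,\bar\mu)=f(x)+\frac1{2\rho}\sum_j\mu_j^2 .
$$

Unrestricted sums include $j=0$. We have $\nabla_xL_\rho=\nabla f-\sum_j\mu_j\nabla c_j$. The approximate $\varepsilon$-Hessian of [1] is

$$
\mathcal H=\nabla^2f-\sum_j\mu_j\nabla^2c_j+\rho\sum_{j\in N}\nabla c_j\nabla c_j^T,\qquad
N=\mathcal E\cup\{j\mid \bar\mu_j-\rho c_j\ge-\varepsilon\sqrt\rho\}.
$$

Note that $\mu_j=0$ for $j\notin N$.

**Algorithm 1** (ALGENCAN-SECOND). Let $\gamma>1$, $\theta\in(0,1)$, and $\rho_1>0$. Let $\Lambda$ be a compact box of estimates, nonnegative outside $\mathcal E$, and let $\bar\mu^1\in\Lambda$. Let $\varepsilon_k^{\rm fun},\varepsilon_k^{\rm grad},\varepsilon_k^{\rm hess}$ be positive and tend to zero.

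*Step 1.* Find $x^k\in\Omega$ with $\|\Pi_\Omega(x^k-\nabla_xL_{\rho_k}(x^k,\bar\mu^k))-x^k\|\le\varepsilon_k^{\rm grad}$ and $d^T\mathcal H_kd\ge-\varepsilon_k^{\rm hess}\|d\|^2$ for all $d$ that vanish in the coordinates where $x^k$ is at a bound. Here $\mathcal H_k$ is computed with $\varepsilon=\varepsilon_k^{\rm fun}$.

*Step 2.* Let $V_k$ be the largest of the numbers $|c_j(x^k)|$, $j\in\mathcal E$, and $|\min\{c_j(x^k),\bar\mu_j^k/\rho_k\}|$, $j\notin\mathcal E$. If $k>1$ and $V_k\le\theta V_{k-1}$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\gamma\rho_k$.

*Step 3.* Choose $\bar\mu^{k+1}\in\Lambda$, increase $k$, and return to Step 1.

A *run* is any sequence that obeys these steps for some choice of the parameters. The inner solver is not specified.

### 2.2. Stationarity concepts and constraint qualifications

Fix a feasible point $x^*$. Until subsection 3.1 it is interior to $\Omega$; bounds can always be listed in $G$. Define

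$$
\mathcal A=\{j\ne0\mid c_j(x^*)=0\},\qquad \mathcal C_0=\{j\in\mathcal C\mid j,j'\in\mathcal A\},\qquad E=\mathcal E\cup\{j\in\mathcal C\mid c_{j'}(x^*)>0\}.
$$

Thus $\mathcal C_0$ collects the biactive pairs, and $E\subset\mathcal A$ collects the constraints that act locally as equalities. With $a_j=\nabla c_j(x^*)$, let

$$
P=\{d\mid a_j^Td=0,\ j\in E;\ \ a_j^Td\ge0,\ j\in\mathcal A\},\qquad
Q=\sum_{j\in\mathcal C_0}a_ja_{j'}^T,\qquad T=\{d\in P\mid d^TQd=0\}.
$$

The matrix $Q$ is symmetric, and $y^TQd\ge0$ for $y,d\in P$. The cone $P$ is the usual linearized cone, and $T$ consists of its directions that respect complementarity. Call $\eta\in\mathbb R^{\mathcal A}$ *admissible* if $\eta_j\ge0$ for $j\notin E$. By Farkas' lemma, the dual cone $P^*$ consists of the vectors $\sum_j\eta_ja_j$ with $\eta$ admissible.

For $d\in P$ put

$$J(d)=\{j\in\mathcal A\mid a_j^Td=0\},\qquad S(d)=\{s\mid a_j^Ts=0,\ j\in J(d)\}.$$

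The sets $J(d)$ are called *facial*. The lineality space of $P$ is $L=S(0)$, and $L\subset T\cap\ker Q$. A direction $r\in P\setminus L$ is *extreme* if $S(r)=L\oplus\mathbb Rr$. The cone $P$ is generated by $L$ and finitely many extreme directions.

**Definition 2.1.** A *weak multiplier* for $v\in\mathbb R^n$ is a vector $\lambda$ with $v=\sum_{j\in\mathcal A}\lambda_ja_j$ and $\lambda_j\ge0$ for $j\notin E\cup\mathcal C_0$. It is

- a *C-multiplier* if $\lambda_j\lambda_{j'}\ge0$ for all $j\in\mathcal C_0$;
- an *M-multiplier* if, for all $j\in\mathcal C_0$, either $\lambda_j\lambda_{j'}=0$ or $\lambda_j,\lambda_{j'}>0$;
- an *S-multiplier* if $\lambda_j\ge0$ for all $j\in\mathcal C_0$.

The point $x^*$ is C-, M-, or S-*stationary* if $\nabla f(x^*)$ has a multiplier of that type.

S-stationarity means $\nabla f(x^*)\in P^*$, and it is equivalent to the KKT conditions [8].

**Definition 2.2.** The point $x^*$ is *B-stationary* if $0$ solves $\min\{\nabla f(x^*)^Td\mid d\in T\}$. It is *LM-stationary* if this problem has a local minimizer.

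The second notion follows the idea of Gfrerer's linearized M-stationarity [10]. We have S $\Rightarrow$ B $\Rightarrow$ LM $\Rightarrow$ M $\Rightarrow$ C. For the third implication, recall that local minimizers of an MPCC with affine constraint functions are M-stationary [9, 24]. An M-multiplier at a local minimizer $d\in T$ vanishes outside $J(d)$, and so it is an M-multiplier at $x^*$.

MPCC-LICQ says that the $a_j$, $j\in\mathcal A$, are linearly independent. MPCC-MFCQ says that $0$ is the only weak multiplier for $v=0$; it implies MPCC-RCPLD [12].

**Definition 2.3.** *Constant rank on faces* (MPCC-CRF) holds at $x^*$ if, for every facial set $J$, the rank of $\nabla c_J(x)$ is constant near $x^*$.

The relaxed constant rank condition of [12] asks the same for all $J$ with $E\subset J\subset\mathcal A$. It is strictly stronger, as the constraints $0\le x_1\perp x_2\ge0$, $x_1+x_2\ge0$, $x_1+x_2+x_1^2\ge0$ show at the origin. Stating rank conditions through faces is an idea from [3], where faces of the constraint cone are used.

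**Definition 2.4.** Let $P_0=\{r\in P\mid r^TQd=0\text{ for all }d\in T\}$. The *relaxed Guignard condition* holds at $x^*$ if

$$P=\operatorname{conv}T+P_0 .$$

Guignard's condition implies $P=\operatorname{conv}T$, because $T$ contains the tangent cone of the feasible set and $\operatorname{conv}T$ is polyhedral. Its role for MPCCs was studied in [8, 20].

Our results are stated through the quadratic program

$$
\text{QP}(v)\qquad \min\ v^Td+\tfrac12d^TQd\quad\text{s.t.}\quad d\in P .
$$

**Definition 2.5.** A vector $y\in P$ is a *second order point* of QP$(v)$ if

$$
v+Qy\in P^*,\qquad (v+Qy)^Ty=0,\qquad d^TQd\ge0\ \text{ for all }d\in S(y). \tag{2}
$$

We denote by $\mathcal K$ the set of all $v$ for which such a point exists.

The first two conditions say that $v+Qy=\sum_{j\in J(y)}\eta_ja_j$ with $\eta$ admissible. In particular $v+Qy\perp S(y)$. The set $\mathcal K$ is a finite union of polyhedral cones, one for each face of $P$ on whose span $Q$ is positive semidefinite.

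## 3. Convergence results for MPCCs

Throughout this section MPCC-CRF holds at $x^*$. Let $S_J(x)=\ker\nabla c_J(x)^T$.

**Lemma 3.1.** *Let $J$ be facial. For $x$ near $x^*$ the following hold.*

(a) *The orthogonal projector onto $S_J(x)$ is Lipschitz in $x$, and $\operatorname{dist}(d,S_J(x))=O(\|\nabla c_J(x)^Td\|)$.*

(b) *There is $w(x)=O(\|c_J(x)\|)$ with $a_j^Tw(x)=c_j(x)+o(\|c_J(x)\|)$ for $j\in J$.*

(c) *The set $\{c_J=0\}$ is a $C^2$ manifold with tangent space $S_J(x^*)$ at $x^*$. On it, the range of $\nabla c_J(x)^T$ is constant.*

(d) *Suppose that $\mu_j=0$ for $j\notin J\cup\{0\}$, that $\sigma:=\mu_0\ge0$, and that $\sum_j\mu_j\nabla c_j(x)=O(1)$. Then, for $d\in S_J(x)$,*

$$-\sum_j\mu_j\,d^T\nabla^2c_j(x)d=\sigma\, d^TQd+O(1+\sigma\|x-x^*\|)\|d\|^2 .$$

*Proof.* Let $J_0\subset J$ index a basis among the $a_j$, $j\in J$. By the constant rank theorem, $c_J=\Phi(c_{J_0})$ near $x^*$, with $\Phi\in C^2$ and $\Phi(0)=0$. Since $\nabla c_{J_0}$ has full column rank, (a) and (c) follow; the range in (c) is that of $\Phi'(0)$. For (b), take the least norm solution of $a_j^Tw=c_j(x)$, $j\in J_0$.

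For (d), put $\Delta=1+\sigma\|x-x^*\|$. Let $\lambda_j=\mu_j-\sigma c_{j'}(x)$ for $j\in\mathcal C$, and $\lambda_j=\mu_j$ for the other $j\neq0$. Then $\sum_{j\ne0}\lambda_j\nabla c_j=O(1)$, and the quantity to be estimated is

$$-\sum_{j\ne0}\lambda_jd^T\nabla^2c_jd+\sigma\sum_{j\in\mathcal C}(\nabla c_j^Td)(\nabla c_{j'}^Td).$$

As $E\subset J$, only biactive pairs contribute to the second sum, which equals $\sigma d^TQd+O(\Delta)\|d\|^2$.

If $j\in\mathcal C\setminus J$, then $c_{j'}(x^*)=0$. Hence $\lambda_j=O(\Delta)$ for all $j\notin J$, and therefore $\nabla c_J\lambda_J=O(\Delta)$. With $\pi=\Phi'(c_{J_0})^T\lambda_J$ we have $\nabla c_{J_0}\pi=\nabla c_J\lambda_J$, so $\pi=O(\Delta)$. Since $\nabla c_{J_0}^Td=0$, the chain rule gives

$$\sum_{j\in J}\lambda_jd^T\nabla^2c_jd=\sum_{j\in J_0}\pi_jd^T\nabla^2c_jd=O(\Delta)\|d\|^2.\qquad\square$$

Now take a run with $x^k\to x^*$ along an infinite set $K$. Limits are taken in $K$, and we omit the argument $x^k$. Put

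$$\sigma_k=\mu_0^k,\qquad u_j^k=[-c_j(x^k)]_j,\qquad \nu_k=\|u^k\|\to0 .$$

For large $k$, the set $N_k$ is contained in $\mathcal A\cup\{0\}$. This is clear if $\rho_k\to\infty$. Otherwise Step 2 gives $V_k\to0$, so $\bar\mu_j^k\to0$ for each inactive $j$, and the claim follows again. Step 1 gives two conditions.

*First order condition.*
$$\nabla f-\sum_j\mu_j^k\nabla c_j\to0. \tag{3}$$

*Second order condition.*
$$\liminf\lambda_0(\mathcal H_k)\ge0. \tag{4}$$

Since the estimates are bounded,

$$\mu_j^k=\rho_ku_j^k+O(1),\qquad\text{and}\qquad c_j=-u_j^k+O(1/\rho_k)\ \text{ whenever }\mu_j^k\ne0. \tag{5}$$

Each product $g_ih_i$ is at least $-O(\nu_k)$, and their sum is at most $\nu_k$. Thus every product is $O(\nu_k)$, and consequently

$$c_j=O(\nu_k)\quad\text{for } j\in E. \tag{6}$$

For $z\in P$, let $z^k$ be the projection of $z$ onto $S_{J(z)}(x^k)$, so that $z^k\to z$. The partner of an inactive $j\in\mathcal C$ lies in $E$. Hence (6) yields

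$$\nabla\varphi^Tz^k=\sum_{j\in\mathcal C_0\setminus J(z)}c_{j'}\,(a_j^Tz+o(1))+O(\nu_k). \tag{7}$$

The next lemma says that, at any scale not below the infeasibility, the small constraints define a face of $P$.

**Lemma 3.2.** *Let $\tau_k>0$ satisfy $\nu_k=O(\tau_k)$, and suppose that $c_j/\tau_k\to\omega_j\in\mathbb R\cup\{+\infty\}$ for all $j\in\mathcal A$. Then there are $p\in P$ and $w\in\mathbb R^n$ such that $J(p)=\{j\mid\omega_j<\infty\}$ and $a_j^Tw=\omega_j$ for $j\in J(p)$.*

*Proof.* Let $J_1=\{j\mid\omega_j<\infty\}$, which contains $E$ by (6). Among the $p\in P$ with $J_1\subset J(p)$, choose one for which $J(p)$ is minimal. Let $w(x^k)$ be given by Lemma 3.1(b) for $J(p)$.

Suppose that $J(p)\ne J_1$. Then $b_k=\|c_{J(p)}\|$ satisfies $b_k/\tau_k\to\infty$. Let $\bar w$ be an accumulation point of $w(x^k)/b_k$. The numbers $a_j^T\bar w$, $j\in J(p)$, are nonnegative, vanish on $J_1$, and are not all zero. For large $R$ we get $\bar w+Rp\in P$ and $J_1\subset J(\bar w+Rp)\subsetneq J(p)$, a contradiction.

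Thus $J(p)=J_1$, and we take for $w$ an accumulation point of $w(x^k)/\tau_k$. $\square$

An estimate of the following kind is obtained in [4] from a Łojasiewicz inequality. Here it comes from the rank condition.

**Lemma 3.3.** $\rho_k\nu_k^2\to0$.

*Proof.* Suppose that $\rho_k\nu_k^2$ is bounded away from zero along a subsequence. Then $1/\rho_k=o(\nu_k)$. After a further extraction, apply Lemma 3.2 with $\tau_k=\nu_k$, and put $J=J(p)$. We have $\nu_k\nabla c_j^Tw=c_j+o(\nu_k)$ for $j\in J$.

For each pair, consider $c_jc_{j'}-\nu_kw^T\nabla(c_jc_{j'})$. If one member of the pair is in $J$, this is $o(\nu_k)$. Otherwise the pair is biactive, and the expression equals $c_jc_{j'}+o(\nu_k)$. Hence

$$\varphi-\nu_k\nabla\varphi^Tw=\beta_k+o(\nu_k),$$

where $\beta_k$ is the sum of the products over the pairs disjoint from $J$.

If there are no such pairs, let $e^k=\nu_kw$. Otherwise, their members satisfy $c_j/\nu_k\to\infty$, and (7) gives $\nabla\varphi^Tp^k\ge\kappa\sqrt{\beta_k}$ for some $\kappa>0$. In this case let

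$$e^k=\nu_kw+\frac{\beta_k}{\nabla\varphi^Tp^k}\,p^k .$$

In both cases $e^k\to0$, and $\nabla c_j^Te^k=c_j+o(\nu_k)$ for $j\in J\cup\{0\}$. By (5), every $j$ with $\mu_j^k\neq0$ belongs to $J\cup\{0\}$ for large $k$. Multiplying (3) by $e^k$ and using (5), we obtain

$$o(1)=\sum_j\mu_j^k\,(u_j^k+o(\nu_k))=\rho_k\nu_k^2\,(1+o(1)), \tag{8}$$

a contradiction. $\square$

**Theorem 3.4.** *Let $x^*\in\operatorname{int}\Omega$ be a feasible accumulation point of a run of Algorithm 1, and let MPCC-CRF hold at $x^*$. Then $\nabla f(x^*)\in\mathcal K$.*

*Proof.* Put $v=\nabla f(x^*)$. For $z\in P$, multiplying (3) by $z^k$ gives

$$v^Tz+\sigma_k\nabla\varphi^Tz^k=\sum_{j\in\mathcal A\setminus J(z)}\mu_j^k\nabla c_j^Tz^k+o(1). \tag{9}$$

The terms of the sum are nonnegative for large $k$. If $\{\sigma_k\}$ has a bounded subsequence, (7) and (9) give $v\in P^*$, and $y=0$ satisfies (2).

Assume from now on that $\sigma_k\to\infty$. By (5) and Lemma 3.3,

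$$\rho_k\to\infty,\qquad \sigma_k\nu_k\to0,\qquad \sigma_k/\sqrt{\rho_k}\to0 .$$

Passing to a subsequence, we may suppose that $N_k=N$ is constant and that $\sigma_kc_j\to\omega_j\in[0,\infty]$ for $j\in\mathcal A$. By (6), $\omega_j=0$ on $E$. An inequality $j\in N\setminus\{0\}$ has $c_j\le O(1/\rho_k)+\varepsilon_k^{\rm fun}/\sqrt{\rho_k}$, so $\omega_j=0$ for it as well.

Take $p$ and $w$ from Lemma 3.2 with $\tau_k=1/\sigma_k$, and let $y=w+Rp$. For large $R$ we have $y\in P$ and

$$J:=J(y)=\{j\mid\omega_j=0\}\supset N\setminus\{0\}.$$

Let $z\in P$. We have $p^TQz>0$ exactly when $\omega_{j'}=\infty$ for some $j\in\mathcal C_0\setminus J(z)$. Therefore (7) gives

$$
\lim\sigma_k\nabla\varphi^Tz^k=\begin{cases}+\infty&\text{if }p^TQz>0,\\ y^TQz&\text{if }p^TQz=0.\end{cases} \tag{10}
$$

Fix a finite set of generators of $P$. For a generator $z$ with $p^TQz=0$, (9) and (10) give $(v+Qy)^Tz\ge0$. For the other generators this inequality holds once $R$ is large. We fix such an $R$, and then $v+Qy\in P^*$. For $z=y$ the sum in (9) vanishes. So the limit in (10) is finite, and $(v+Qy)^Ty=0$.

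It remains to prove that $Q$ is positive semidefinite on $S(y)$. If $y^TQy=0$, every biactive pair has a member in $J$, and the form $Q$ vanishes on $S(y)$.

Suppose that $y^TQy>0$. Take $d\in S(y)$ with $y^TQd=0$, and let $d^k$ be its projection onto $S_J(x^k)$. From (3) and $v+Qy\perp S(y)$ we get

$$\sigma_k\nabla\varphi^Td^k\to-v^Td=0,\qquad \sigma_k\nabla\varphi^Ty^k\to-v^Ty=y^TQy>0 .$$

Hence

$$\hat d^k=d^k-\frac{\nabla\varphi^Td^k}{\nabla\varphi^Ty^k}\,y^k\to d .$$

This vector is orthogonal to $\nabla c_j$ for all $j\in J\cup\{0\}\supset N$. By Lemma 3.1(d),

$$(\hat d^k)^T\mathcal H_k\hat d^k=\sigma_k\,(d^TQd+o(1)),$$

and (4) forces $d^TQd\ge0$. Finally, $S(y)$ is the $Q$-orthogonal sum of $\mathbb Ry$ and the subspace formed by these vectors $d$. Thus (2) holds. $\square$

Nothing more can be said about the gradient at a limit point. To prove this we use Hoffman's lemma [13]: for each matrix $A$ there is $\kappa$ such that $\operatorname{dist}(x,\{s\mid As\le b\})\le\kappa\|(Ax-b)_+\|$ for all $x$ and all $b$ that make the set nonempty.

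**Theorem 3.5.** *Let $x^*\in\operatorname{int}\Omega$ be feasible and satisfy MPCC-CRF, and let $v\in\mathcal K$. There is $M$ such that, for every $C^2$ objective with $\nabla f(x^*)=v$ and $\lambda_0(\nabla^2f(x^*))>M$, some run of Algorithm 1 converges to $x^*$.*

*Proof.* If $v\in P^*$, then $x^*$ is a KKT point. Take $x^k=x^*$, and let every $\bar\mu^k$ equal a fixed KKT multiplier. For large $M$ the Hessian of the Lagrangian is positive definite, so Step 1 is satisfied. Assume henceforth that $v\notin P^*$, and let $y$ satisfy (2).

*Choice of a face.* We first arrange that there is $z\in P$ with

$$(v+Qy)^Tz=0,\qquad y^TQz>0, \tag{11}$$

and that one of the following holds:

(A) $z=y$;

(B) $y\in T$ and $S(y+z)=S(y)\oplus\mathbb Rz$.

If $y\notin T$, take $z=y$. If $y\in T$, then $v^Ty=0$. Replace $y$ by $\alpha y$, where $\alpha\in(0,1]$ is the smallest number with $v+\alpha Qy\in P^*$. This preserves (2). Since $\alpha$ is minimal and $P$ is finitely generated, the function $d\mapsto y^TQd$ is positive somewhere on the face $F=\{d\in P\mid(v+Qy)^Td=0\}$. This function vanishes on $S(y)$, so it is positive on an edge of the pointed cone $(F+S(y))/S(y)$. Any $z\in F$ representing that edge gives (B).

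Put $J=J(y+z)$. By (2) and (11), $v+Qy=\sum_{j\in J}\eta_ja_j$ with $\eta$ admissible, and $v^Tz\ne0$.

*A curve on the face.* Parametrize $\{c_J=0\}$ by a $C^2$ map $\chi(s)=x^*+s+O(\|s\|^2)$, $s\in S(y+z)$. For small $t>0$ let

$$\hat x=\chi(ty+Rt^2z),\qquad \sigma=1/t .$$

Fix $R$ large. Then $c_j(\hat x)\asymp t$ for $j\in\mathcal A\setminus J(y)$, and $c_j(\hat x)\asymp t^2$ for $j\in J(y)\setminus J$. It follows from (11) that $\varphi(\hat x)\asymp t^2$ in case (A), and $\varphi(\hat x)\asymp t^3$ in case (B).

Define $\hat\mu\in\mathbb R^J$ by $\hat\mu_j=\eta_j+\sigma c_{j'}(\hat x)$ for $j\in E\cap\mathcal C$, and $\hat\mu_j=\eta_j$ otherwise. For small $t$, it lies in the cone $D$ of vectors that are nonnegative outside $\mathcal E$. Since $\sigma c_{j'}(\hat x)=a_{j'}^Ty+O(t)$ for $j\in\mathcal C_0$,

$$\nabla c_J(\hat x)\hat\mu=v+\sigma\nabla\varphi(\hat x)+O(t). \tag{12}$$

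*Producing the multipliers.* Let $U$ be the range of $\nabla c_J(\hat x)^T$, which is independent of $t$ by Lemma 3.1(c). Let $m$ be the least norm element of $D\cap(\hat\mu+U^\perp)$. Then $m=O(\sigma)$, and (12) holds with $m$ in place of $\hat\mu$. By Hoffman's lemma, $\|m\|$ is continuous in $t$.

The optimality conditions for $m$ provide $\xi\in U$ with $m_j=[-\xi_j]_j$ for $j\in J$. Explicitly, $\xi_j=-m_j$ if $j\in\mathcal E$ or $m_j>0$, and $\xi_j\ge0$ otherwise. Only finitely many matrices occur in these systems, so Hoffman's lemma lets us take $\xi=O(\sigma)$. Note that $m^T\xi=-\|m\|^2$.

Choose $w=O(\sigma)$ with $\nabla c_J(\hat x)^Tw=\xi$. Subtracting a multiple of the projection of $z$ onto $S_J(\hat x)$, we also obtain $v^Tw=0$. Multiplying (12), written for $m$, by $tw$ gives

$$\nabla\varphi(\hat x)^Tw=-t\|m\|^2+O(t).$$

Now set

$$\rho=\frac{\sigma+t\|m\|^2}{\varphi(\hat x)},\qquad x=\hat x+\frac w\rho,\qquad \bar\mu=0 .$$

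Then $\rho\asymp t^{-3}$ in case (A) and $\rho\asymp t^{-4}$ in case (B). In both cases $\sigma^2/\rho=O(t)$ and $x-\hat x=O(\varphi(\hat x))$. Hence the constraints outside $J\cup\{0\}$ remain strictly satisfied at $x$. Taylor's formula gives

$$\rho c_j(x)=\xi_j+O(t)\quad(j\in J),\qquad \rho\varphi(x)=\sigma+O(t).$$

The multipliers at $x$ are therefore $\mu_J=m+O(t)$ and $\mu_0=\sigma+O(t)$, and the others are zero. With (12) we get $\nabla_xL_\rho(x,0)=O(t)$.

*The second order test.* Take $\varepsilon^{\rm fun}=\rho^{-1/12}$. Since $c_J(x)=O(\rho^{-2/3})$, we have $J\cup\{0\}\subset N$. Put $W=-\sum_j\mu_j\nabla^2c_j(x)$, which is $O(\sigma)$. We claim that, for each fixed $\delta>0$,

$$d^TWd+\delta\rho\,(\nabla\varphi(x)^Td)^2\ge-O(1)\quad\text{for unit vectors } d\in S_J(x). \tag{13}$$

By Lemma 3.1(a) and (d), $d=d_0+O(t)$ with $d_0\in S(y+z)$, and $d^TWd=\sigma d_0^TQd_0+O(1)$. In case (A), (13) follows from (2).

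In case (B), write $d_0=d_1+\beta z$ with $d_1\in S(y)$. The form $Q$ vanishes on $S(y)$. Thus $d_0^TQd_0=O(|\beta|)$, and

$$\nabla\varphi(x)^Td=t\,y^TQd_0+O(t^2)=t\beta\,y^TQz+O(t^2).$$

With $s=|\nabla\varphi(x)^Td|/t^2$ we get $\sigma|\beta|=O(1+s)$. The second term of (13) is at least a positive constant times $s^2$, so (13) holds again.

Now split an arbitrary unit vector as $d=d^\parallel+d^\perp$, with $d^\parallel\in S_J(x)$ and $d^\perp\perp S_J(x)$. By Lemma 3.1(a) and the boundedness of $\nabla\varphi$, there is $\delta>0$ with

$$\sum_{j\in N}(\nabla c_j^Td)^2\ge\delta\|d^\perp\|^2+\delta(\nabla\varphi^Td^\parallel)^2 .$$

Using (13), we obtain

$$d^T(\mathcal H-\nabla^2f)d\ge-O(1)-O(\sigma)\|d^\perp\|+\delta\rho\|d^\perp\|^2\ge-O(1)-O(\sigma^2/\rho)\ge-M .$$

The constant $M$ depends only on $v$ and the constraints. Hence $\mathcal H$ is positive definite for small $t$.

*The run.* The parameter $\rho$ is continuous in $t$ and tends to infinity as $t\to0$. So for every large $\rho$ we obtain an infeasible point $x(\rho)$ as above, and $x(\rho)\to x^*$. Take $\rho_1$ large, $\bar\mu^k=0$, and $x^k=x(\rho_k)$. If $\rho_k$ were eventually constant, $V_k$ would be a positive constant, contrary to Step 2. Thus $\rho_k\to\infty$, and Step 1 holds with tolerances that tend to zero. $\square$

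Say that a stationarity property is *guaranteed* at $x^*$ if it holds for every $C^2$ objective for which some run accumulates at $x^*$. By the two theorems, this means that it holds whenever $\nabla f(x^*)\in\mathcal K$.

**Theorem 3.6.** *Let $x^*\in\operatorname{int}\Omega$ be feasible and satisfy MPCC-CRF.*

(a) *C-stationarity is guaranteed, with a multiplier that violates the M-condition on at most $|\mathcal A|-\operatorname{rank}\{a_j\mid j\in\mathcal A\}$ pairs.*

(b) *LM-stationarity is guaranteed if and only if the relaxed Guignard condition holds. In particular, this condition guarantees M-stationarity.*

(c) *M-stationarity is guaranteed if and only if every $v\in\mathcal K$ has an M-multiplier. For a single biactive pair $\{j,j'\}$, this happens if and only if $P=\operatorname{conv}T$ or one of $a_j,a_{j'}$ is orthogonal to $T$.*

(d) *B-stationarity is guaranteed if and only if $P=P_0$.*

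(e) *S-stationarity is guaranteed if and only if $P=T$.*

*Proof.* In the sufficiency arguments, $y$ satisfies (2) and $v+Qy=\sum_{j\in J(y)}\eta_ja_j$, with $\eta$ admissible and zero outside $J(y)$. For necessity we use the following fact. If $r$ is extreme, then $Q$ is positive semidefinite on $S(r)=L\oplus\mathbb Rr$. Hence

$$\mathcal K_r:=\Big\{\sum_{j\in J(r)}\eta_ja_j-\alpha Qr\ \Big|\ \eta\text{ admissible},\ \alpha>0\Big\}\subset\mathcal K . \tag{14}$$

(a) Put $\lambda_j=\eta_j-a_{j'}^Ty$ for $j\in\mathcal C_0$, and $\lambda_j=\eta_j$ otherwise. This is a weak multiplier for $v$. If both members of a biactive pair lie in $J(y)$, their multipliers are nonnegative. If exactly one does, the other has multiplier zero. If neither does, both multipliers are negative. So $\lambda$ is a C-multiplier.

Let there be $\ell$ pairs of the last kind. On $S(y)$ we have $d^TQd=2\sum(a_j^Td)(a_{j'}^Td)$, summed over these pairs. As a form in $2\ell$ variables, this has signature $(\ell,\ell)$. By (2), the $2\ell$ functionals have rank at most $\ell$ on $S(y)$. Hence the $a_j$, $j\in\mathcal A$, satisfy at least $\ell$ independent linear relations.

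(b) Assume the relaxed Guignard condition, and write $y=z_1+\dots+z_q+r$ with $z_i\in T$ and $r\in P_0$. All the summands lie in $P$, and hence in $S(y)$. There $Q$ is positive semidefinite and $z_i^TQz_i=0$, so $Qz_i\perp S(y)$. Consequently $z=\sum_iz_i$ belongs to $T$, and $v^Tz=(v+Qy)^Tz=0$.

Let $d\in T$ be close to $z$. If $j\in\mathcal C_0$ and $a_j^Tz>0$, then $a_j^Td>0$ and so $a_{j'}^Td=0$. Thus $z^TQd=0$. Also $r^TQd=0$, because $r\in P_0$. Therefore $v^Td=(v+Qy)^Td\ge0=v^Tz$, and $z$ is a local minimizer of $v^Td$ on $T$.

Conversely, suppose that the condition fails. Then there are an extreme direction $r\notin T$ and a vector $\bar d\in T$ with $r^TQ\bar d>0$. The convex cone $\mathcal K_r$ spans $L^\perp$, because the $a_j$, $j\in J(r)$, span $S(r)^\perp$ and $r^TQr>0$. It also contains $-Qr$. Hence $\{v\in\mathcal K_r\mid v^T\bar d<0\}$ has nonempty interior in $L^\perp$. Choose $v$ in this set and outside the finitely many subspaces $S(d)^\perp\subsetneq L^\perp$, $d\in T\setminus L$.

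Suppose that $d$ were a local minimizer of $v^Td$ on $T$. Since $d+s\in T$ for small $s\in S(d)$, we would have $v\perp S(d)$, and so $d\in L$. But then $d+\epsilon\bar d\in T$ has a smaller value for every $\epsilon>0$. So LM-stationarity fails for $v\in\mathcal K$.

(c) The first assertion follows from Theorems 3.4 and 3.5. Let $\mathcal C_0=\{j,j'\}$. If $P=\operatorname{conv}T$, apply (b).

If $a_j\perp T$, then $a_j^Td=0$ for all $d\in P$ with $a_{j'}^Td=0$. Checking on generators, we find $\kappa a_{j'}-a_j\in P^*$ for large $\kappa$. This gives a weak multiplier for $0$ whose $j$th component is positive. If the C-multiplier from (a) has $\lambda_j,\lambda_{j'}<0$, add increasing multiples of this vector until one of the two vanishes. The result is an M-multiplier.

In the remaining case, take an extreme $r\notin T$ and $v=-Qr\in\mathcal K$. There is $d\in T$ with $a_j^Td>0$. Every weak multiplier for $v$ satisfies $\lambda_ja_j^Td\le v^Td<0$. Hence $\lambda_j<0$, and likewise $\lambda_{j'}<0$.

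(d), (e) If $P=P_0$, then $v^Td=(v+Qy)^Td\ge0$ for all $d\in T$. If $P=T$, the form $Q$ vanishes on $P\times P$, and the same inequality holds for all $d\in P$. If $P\ne P_0$ (respectively $P\neq T$), there are an extreme $r$ and a vector $d\in T$ (respectively $d\in P$) with $r^TQd>0$. Then $v=-Qr\in\mathcal K$ has $v^Td<0$. $\square$

*Remark 1.* Condition (4) enters only the last part of the proof of Theorem 3.4. If the Hessian test is removed from Step 1, Theorems 3.4 and 3.5 remain true with the third condition in (2) deleted. So, at points satisfying the hypotheses of these theorems, the first and second order methods correspond exactly to the first and second order points of QP$(v)$.

*Remark 2.* The run in Theorem 3.5 uses $\varepsilon^{\rm fun}_k=\rho_k^{-1/12}$. Algorithm 1 and Theorem 3.4 allow this, whereas [5] assumes $O(1/\sqrt{\rho_k})$. The necessity statements in Theorem 3.6 refer to all the tolerances that Algorithm 1 allows. The two runs in Example 1 below are valid for any tolerances.

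### 3.1. Box constraints

Suppose now that some bounds of $\Omega$ are active at $x^*$. Write them as $c_j\ge0$ and include them in $\mathcal A$, and thus in $P$ and in MPCC-CRF. Theorem 3.4 and the sufficiency statements of Theorem 3.6 remain true under either of the following conditions:

(i) $\varepsilon_k^{\rm grad}=O(1/\rho_k)$;

(ii) no linear dependence among the $a_j$, $j\in\mathcal A$, involves a bound.

Condition (ii) holds under MPCC-LICQ.

Indeed, the optimality conditions for the projection in Step 1 give (3) with additional multipliers $\mu_j^k\ge0$ for the bounds. They are $O(1+\rho_k\nu_k)$, and they are nonzero only if $c_j(x^k)\le\varepsilon_k^{\rm grad}$. The Hessian test applies to all directions orthogonal to the gradients of the bounds with $c_j(x^k)=0$.

Under (i), every bound that carries a multiplier or restricts the test has $u_j^k=0$ and $c_j=O(1/\rho_k)$. It therefore belongs to the set $J$ in the proofs of Lemma 3.3 and Theorem 3.4, and it contributes $o(\rho_k\nu_k^2)$ to (8). Nothing else changes.

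Under (ii), use $0$ in place of $c_j(x^k)$ for each active bound. Lemma 3.1(b) is still valid for these values. This is because the numbers $a_j^Tw$ can be prescribed freely for the bounds, and so deleting the bounds from a facial set leaves a facial set. The argument for (i) then applies.

## 4. Examples

**Example 1** (both hypotheses are needed). Consider (1) with $\Omega=[-2,2]^3$ and with

$$\psi_1=(x_1-x_2)/2\qquad\text{or}\qquad\psi_2=x_1^2-x_2^2 .$$

In both cases MPCC-MFCQ, and hence MPCC-RCPLD, holds at the origin. The weak multipliers of $x_1\ge0$ and $x_2\ge0$ are at most $-1/2$, so the origin is not M-stationary.

For $\rho>1$ put $t=\rho^{-1/3}$ and $x(\rho)=(t,t,-1/(2\rho))$. Near this point,

$$L_\rho(x,0)=x_3-x_1-x_2+\rho\,(x_3^2+\psi^2)+\tfrac\rho2x_1^2x_2^2 .$$

The gradient vanishes at $x(\rho)$. The Hessian has the eigenvalues $2\rho$ and $3\rho t^2$, and a third one equal to $\rho(1-t^2)$ for $\psi_1$ and to $15\rho t^2$ for $\psi_2$. Hence $x(\rho)$ is a strict local minimizer. As in Theorem 3.5, $x^k=x(\rho_k)$ is a run that converges to the origin.

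For $\psi_1$, MPCC-CRF holds but the relaxed Guignard condition fails, because of the extreme direction $(1,1,0)$. The geometry is that of the example of Scheel and Scholtes [21] with a minimizer that is not S-stationary. For $\psi_2$, Guignard's condition holds but MPCC-CRF fails.

The Cartesian product of $\ell$ copies of the first problem has rank deficiency $\ell$. Its objective gradient lies in $\mathcal K$, and every weak multiplier is negative on all $\ell$ pairs. So the bound in Theorem 3.6(a) is attained.

**Example 2** (degeneracy away from the biactive pairs). Suppose that no linear dependence among the active gradients involves $\mathcal C_0$. This is the partial MPCC-LICQ of [24]; see also [8, 20]. For each $j\in\mathcal C_0$ there is $z_j$ with $a_j^Tz_j=1$ and $a_i^Tz_j=0$ for the other $i\in\mathcal A$. Each $d\in P$ is the sum of the vectors $(a_j^Td)z_j$ and a remainder, all of which lie in $T$. Thus $P=\operatorname{conv}T$. This case includes MPCC-LICQ.

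**Example 3** (separated variables). Let $x=(x^{1},x^{2})$, where $g$ depends only on $x^{1}$, $h$ depends only on $x^{2}$, and every other constraint depends on one block. Then $d=(d^1,0)+(0,d^2)$ shows that $P=\operatorname{conv}T$.

The KKT reformulation of a bilevel program with a linear lower level and affine constraints has this form, with the lower level multipliers as one block. For such problems and any $C^2$ objective, every feasible accumulation point interior to $\Omega$ is LM-stationary, with no further assumption.

**Example 4** (monotone constraints). Let $g(x)=x$ and $h(x)=Bx+b$, where $d^TBd\ge0$ for all $d$, and let $G,H$ be affine. On $\operatorname{span}P$ we have $d^TQd=2d^TBd\ge0$. Hence $Qd\perp P$ for $d\in T$, that is, $P=P_0$. Every feasible accumulation point interior to $\Omega$ is B-stationary.

Here Guignard's condition may fail: the solution of $\min\{-x\mid0\le x\perp x\ge0\}$ is not a KKT point. The relaxed Guignard condition is also preserved by Cartesian products. The product of this problem with $0\le x_1\perp x_2\ge0$ satisfies it, although neither $P=\operatorname{conv}T$ nor $P=P_0$ holds.

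## 5. Conclusions

Under constant rank on faces, the objective gradients that ALGENCAN-SECOND can leave at a feasible limit point interior to its box are exactly those for which QP$(v)$ has a second order point. This extends the M-stationarity theorem of [5] to dependent constraints and to problems without KKT points, and it shows where any such extension must stop within this class.

Two questions remain. The first is whether a comparable description exists when the rank varies; by Example 1, it would have to involve more than the gradients at $x^*$. The second is how much the set $\mathcal K$ shrinks when the tolerances are required to decrease quickly.
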